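# Thresholding Bandits with a Census: The Exact Budget for Classifying Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with the exact constant, the budget needed to classify every arm in a thresholding bandit problem (TBP) with many arms. The answer is a quantity $T^*$ built from the Kullback–Leibler divergences between arms on opposite sides of the threshold. We give one anytime, parameter-free algorithm whose probability of error vanishes at budget $(1+\varepsilon)T^*$. At budget $(1-\varepsilon)T^*$ every algorithm fails with probability tending to one, even if it knows all the reward laws up to their order. The results hold in parametric and nonparametric models. They require that the two classes of arms be separated in law, for instance in mean or in variance, and that the budget suffice for the single hardest arm. When variances carry information about the classes, $O(K\log K)$ pulls can suffice on $K$-armed instances where AugUCB, APT and their successors need $\Omega(K^2)$.

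## 1 Introduction

In a stochastic multi-armed bandit, a learner faces a set $\mathcal A$ of $K$ arms. Each pull of arm $i$ returns an independent reward from an unknown law $\nu_i$, with mean $r_i$ and variance $\sigma_i^2$. In pure exploration the rewards serve only as data, and the learner is judged by its final answer.

In the TBP, the learner is given a threshold $\tau$. After $T$ pulls it returns a guess $\hat S_\tau$ at the set $S_\tau=\{i:r_i\ge\tau\}$. Its loss is
$$\mathcal L(T)=\mathbb I(\hat S_\tau\ne S_\tau),$$
so $\mathbb E[\mathcal L(T)]$ is the probability that some arm is misclassified. Screening tasks such as channel selection and anomaly detection have this form, usually with large $K$. We write $\Delta_i=|r_i-\tau|$ for the gaps and $\Delta=\min_i\Delta_i$.

Mukherjee et al. [2017] asked what variance estimates are worth to a learner that is not told the problem complexity. Their algorithm AugUCB, like later ones, treats the variance as a noise level. Their experiments have a further feature: every arm above the threshold has a larger variance than every arm below it. A learner that noticed this could test a few means and sort the other arms by variance.

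A learner cannot assume such a pattern. The pattern might involve skewness instead, have a single exception, or be absent. We find exactly how much all such patterns are worth, and show that not knowing them in advance costs nothing to first order.

### 1.1 Related Work

*1. Fixed budget:* Locatelli et al. [2016] introduced APT, whose loss decays exponentially in $T/H_1$, where $H_1=\sum_i\Delta_i^{-2}$. Ouhamma et al. [2021] brought its exponent within a factor of four of a non-adaptive oracle. Mukherjee et al. [2017] state a bound for AugUCB in terms of a variance-dependent complexity $H_{\sigma,2}$. Zhong et al. [2017] gave the anytime algorithm EVT$_{pf}$. For rewards in $[0,1]$, its expected loss is at most $\delta$ once $T\ge CH_{\rm EVT}\log(KT/\delta)$, where $H_{\rm EVT}=\sum_i(\sigma_i^2\Delta_i^{-2}+\Delta_i^{-1})$.

The lower bounds accompanying APT and EVT$_{pf}$ are worst-case over instances of a given complexity. For best-arm identification with fixed $K$, one algorithm cannot in general match the oracle exponent on all instances [Degenne, 2023; Goldberger, 2026].

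*2. Fixed confidence:* Exact constants are known as the error level tends to zero on a fixed instance [Garivier and Kaufmann, 2016]. For moderate error levels, Simchowitz et al. [2017] compare with learners that know the instance up to a permutation. We use this benchmark, which goes back to compound decision theory [Robbins, 1951]. Balagopalan et al. [2026] show that a fixed budget is no harder than fixed confidence, up to logarithms. Katz-Samuels and Jamieson [2020] show that finding good arms can be much cheaper than verifying them.

*3. Many data streams:* The closest result is due to Malloy and Nowak [2014]. If $s\ll K$ streams follow a law $P_1$ and the rest follow a known law $P_0$, they identify the threshold $K\log s/\mathrm{KL}(P_0,P_1)$. Their procedures know $P_1$ or a monotone likelihood-ratio statistic, and their converse covers procedures that treat streams separately. Castro [2014] gives Gaussian lower bounds without that restriction. Gu et al. [2025] obtain exact constants for counting noisy bits.

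Thuot et al. [2024] and Kumar et al. [2025] cluster arms by first finding representatives, when the arms in a cluster share a mean or a law. Li et al. [2014] learn a common law from many streams in order to find outliers. Chen [2022] exploits dependence between parameters and standard errors in empirical Bayes estimation.

### 1.2 Our Contribution

Let $O_i$ be the set of arms on the opposite side of $\tau$ from arm $i$, and let $D_{ij}=\mathrm{KL}(\nu_i,\nu_j)$. Define
$$n_i^*=\min\Big\{n\in[0,\infty):\sum_{j\in O_i}e^{-nD_{ij}}\le1\Big\},\qquad T^*=\sum_{i\in\mathcal A}n_i^*.$$
Informally, $n_i^*$ is the longest time for which some opposite arm will imitate arm $i$ by chance.

We prove that $T^*$ is a sharp threshold on each instance, under the assumptions of Section 2. Our algorithm, Census, takes only $\tau$ as input and succeeds just above $T^*$ (Theorem 1). Just below $T^*$, every algorithm fails, even if it is given the list of laws (Theorem 2). The $K$ laws may all differ, and the two classes may be very unequal in size. We know of no earlier result giving the exact constant for unknown laws of this generality.

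**Table 1: Budgets that guarantee vanishing loss** ($C$ is a constant; rewards lie in $[0,1]$ in the first three rows).

| Algorithm | Budget |
|---|---|
| APT | $CH_1\log(KT)$ |
| AugUCB, as stated by its authors | $CH_{\sigma,2}\log(K\log K)\log(KT)$ |
| EVT$_{pf}$ | $CH_{\rm EVT}\log(KT)$ |
| Census | $(1+\varepsilon)T^*$, provided $T\gg K+\Delta^{-2}$ |

The first three rows pay for the gap of every arm, whereas Census needs only enough budget for the smallest gap. Section 4 shows that the resulting improvement, which can be nearly a factor of $K$, holds for the algorithms themselves and not just for their bounds.

Section 2 describes the algorithm and Section 3 proves the theorems. Section 4 evaluates $T^*$ on examples, and Section 5 concludes.

## 2 The Census Algorithm

**Notation and assumptions:** The *label* $y_i$ is $+$ if $i\in S_\tau$ and $-$ otherwise. Let $s=\min(|S_\tau|,K-|S_\tau|)$.

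The laws belong to a *regular model*. This is a family $\{p_\theta:\theta\in\Theta\}$ of positive densities on a common subset of $\mathbb R$, with respect to a $\sigma$-finite measure $\lambda$, with two properties.

- $\Theta$ is a compact metric space, and $\theta\mapsto p_\theta(x)$ is continuous for each $x$.
- With $\bar p=\sup_\theta p_\theta$ and $F=\log(\bar p/\inf_\theta p_\theta)$,
$$V:=\int\bar p(x)\big(1+x^2+F(x)^2\big)\,d\lambda(x)<\infty.$$

In particular, all variances and divergences are at most $V$. Gaussians with mean and positive variance in a compact set form a regular model. So do the laws on a finite set with masses bounded below. So does the nonparametric class of all $C$-Lipschitz densities on $[0,1]$ that are at least $1/C$.

We assume *separation*: for some $d>0$, $D_{ij}\ge d$ whenever $j\in O_i$. By compactness, this holds if the gaps are bounded below. It also holds with arbitrarily small gaps if opposite arms differ by a fixed amount in variance or in total variation.

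Limits are taken along an arbitrary sequence of instances and budgets, with the model, $d$ and $\tau$ fixed. "With high probability" (w.h.p.) means with probability tending to one. The algorithm knows neither the model nor $d$.

**The Algorithm:** Census works in epochs indexed by $B=2K,4K,8K,\dots$. Epoch $B$ uses
$$\ell=B/K,\quad g=\lceil\sqrt\ell\,\rceil,\quad q=1+\lceil\sqrt{\log\ell}\,\rceil,\quad\rho=q^{-4},\quad N=(q^4+1)^q.$$

Rewards are converted into $q$ *symbols*. Cut $[-\sqrt q,\sqrt q)$ into $q-1$ equal intervals, and let the rest of $\mathbb R$ be a last cell. Record the cell containing the reward, and with probability $1/q$ replace it by a uniformly random cell. Write $P_\theta$, or $P_i$ for arm $i$, for the resulting law. All its entries are at least $q^{-2}$.

The *signature* of a probability vector $Q$ is the vector $\rho\lfloor Q/\rho\rfloor+3\rho$, computed coordinatewise. There are at most $N$ signatures. For any positive vector $W$, put $\mathrm{KL}(Q,W)=\sum_xQ_x\log(Q_x/W_x)$.

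---

**Algorithm 1: Census**

**Input:** threshold $\tau$. Pull each arm once and initialize $\hat S_\tau$ arbitrarily.

Epoch $B$ occupies time-steps $B/2+1,\dots,B$. It is abandoned if it runs out of time. If it finishes early, its remaining pulls are discarded.

**Stage 1 (Counting).** Set $A_0=\mathcal A$. For $m=0,1,\dots$, while $A_m\neq\emptyset$:

- Pull each arm of $A_m$ afresh $2^mg$ times. Compute the signature of the empirical law of these symbols.
- If at least $|A_m|/(4N)$ arms of $A_m$ have signature $W$, *file* them under $W$. The unfiled arms form $A_{m+1}$.

Let $K_W$ be the total number of arms filed under $W$. Keep only the signatures with $K_W>0$.

**Stage 2 (Labelling).** For each $W$, choose a uniformly random *representative* among the arms filed under it. List the signatures farthest-first: start anywhere, and repeatedly append the one farthest in $\ell_1$ distance from those already listed. For $k=N,N-1,\dots,1$:

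- Take the first $k$ signatures, or all of them if there are fewer. Pull each representative afresh $b_k=\lceil B/k^3\rceil$ times, and compute its mean reward $\hat r$.
- If every one of them has $|\hat r-\tau|\ge k^2/\sqrt{b_k}$, or if $k=1$, set $\hat k=k$ and exit the loop.

Give each signature tested at level $\hat k$ the label $y(W)=\operatorname{sign}(\hat r-\tau)$. Give every other signature the label of the nearest of these.

**Stage 3 (Elimination).** Define
$$Z_y(n,Q)=\sum_{W:\,y(W)=y}K_W\,e^{-n\mathrm{KL}(Q,W)}.$$
Each arm has a stream of rewards that is reserved for this stage and kept across epochs. For each arm $i$ in turn, read its stream from the start, pulling the arm only when the stored rewards run out. Let $\hat P_i(n)$ be the empirical law of the first $n$ symbols. At the first $n\ge1$ such that
$$Z_y(n,\hat P_i(n))\le e^{-g}(n+1)^{-(q+2)}\tag{1}$$
for some label $y$, eliminate the arm and assign it the label $-y$.

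**Output:** When all arms are eliminated, replace $\hat S_\tau$ by the set of arms assigned $+$.

---

Ties are broken arbitrarily. Stage 1 spends more pulls on arms that look unusual. This lets it find even one-of-a-kind arms with a vanishing share of the budget. Stage 2 is the only stage that compares a mean with $\tau$. Stage 3 rules out a label once the arms carrying it are collectively unlikely to have produced the data.

The shrinking rounds are in the spirit of sequential halving [Karnin et al., 2013]. The farthest-first order is due to Gonzalez [1985]. Rule (1) is a weighted, sequential form of the test of Hoeffding [1965].

## 3 Theoretical Results

Since $d\le D_{ij}\le V$, we have $\log|O_i|/V\le n_i^*\le\log|O_i|/d$ whenever $O_i\ne\emptyset$. For $s\ge3$ we also have $s\log K\le K\log s$. Hence
$$\frac{K\log s}{2V}\le T^*\le\frac{2K\log s}{d}.\tag{2}$$

**Theorem 1.** *Fix $\varepsilon>0$. If $T\ge(1+\varepsilon)T^*$, $T/K\to\infty$ and $T\Delta^2\to\infty$, then Census satisfies $\mathbb E[\mathcal L(T)]\to0$.*

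By (2), the condition $T/K\to\infty$ is automatic when $s\to\infty$. Section 4 shows that the condition $T\Delta^2\to\infty$ cannot be dropped.

In the *shuffled instance*, the arms are placed in $K$ positions by a uniformly random permutation. The learner pulls and classifies positions.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. If $s\to\infty$ and $T\le(1-\varepsilon)T^*$, then every algorithm has $\mathbb E[\mathcal L(T)]\to1$ on the shuffled instance. This holds even if the algorithm knows $T$ and the list $\nu_1,\dots,\nu_K$.*

**Corollary 3 (instance optimality).** *Let $s\to\infty$ and $T\Delta^2\to\infty$. Suppose some algorithm that knows the list of laws solves the shuffled instance in $T$ pulls with probability bounded away from zero. Then, for every $\varepsilon>0$, Census has vanishing expected loss after $\lceil(1+\varepsilon)T\rceil$ pulls.*

Indeed, Theorem 2 applied along subsequences gives $\liminf T/T^*\ge1$, so Theorem 1 applies.

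Both proofs use the following consequences of regularity.

**Lemma 4.**

*(a) $\omega(q):=\sup_{\theta,\theta'}\big[\mathrm{KL}(p_\theta,p_{\theta'})-\mathrm{KL}(P_\theta,P_{\theta'})\big]$ tends to $0$ as $q\to\infty$.*

*(b) There are $\eta>0$ and $k_0$ such that the following hold for all large $q$. Opposite arms satisfy $\|P_i-P_j\|_1\ge\eta$. At most $k_0$ of the laws $P_\theta$ can be pairwise more than $\eta/2$ apart in $\ell_1$.*

*(c) For each $\kappa>0$, $\Theta$ has a finite partition into classes $c$ with two properties. First, $f_c=\inf_{\theta\in c}p_\theta$ satisfies $\int\bar p\log(p_\theta/f_c)\,d\lambda\le\kappa$ for all $\theta\in c$. Second, for each $\theta'$, $\mathrm{KL}(p_\theta,p_{\theta'})$ varies by at most $\kappa$ over $\theta\in c$.*

*Proof.* By dominated convergence, $\theta\mapsto p_\theta$ is continuous in $L^1(\lambda)$, and $\mathrm{KL}(p_\theta,p_{\theta'})$ is continuous on $\Theta^2$.

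Identify each symbol with a point of its cell. If $\theta_k\to\theta$ and $q\to\infty$, then $P_{\theta_k}\to p_\theta$ weakly. This is because, with probability $1-o(1)$, the conversion moves a reward by $o(1)$.

(a) Data processing gives $\omega(q)\ge0$. Suppose the difference stayed above a positive constant along pairs $(\theta_k,\theta_k')$ with $q\to\infty$. By compactness we may assume that the pairs converge to some $(\theta,\theta')$. Since KL is jointly lower semicontinuous under weak convergence [Posner, 1975],
$$\liminf\mathrm{KL}(P_{\theta_k},P_{\theta_k'})\ge\mathrm{KL}(p_\theta,p_{\theta'})=\lim\mathrm{KL}(p_{\theta_k},p_{\theta_k'}).$$
This is a contradiction.

(b) If no $\eta$ worked, there would be a convergent sequence of pairs with divergence at least $d$, with $q\to\infty$, and with $\|P_{\theta_k}-P_{\theta_k'}\|_1\to0$. The two weak limits would coincide, contradicting the continuity of KL. The number $k_0$ exists because the model is compact in $L^1(\lambda)$ and the conversion does not increase $L^1$ distances.

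(c) As a ball shrinks to its centre, $\int\bar p\log(\sup_{\rm ball}p_\theta/\inf_{\rm ball}p_\theta)\,d\lambda\to0$ by dominated convergence. Also, KL is uniformly continuous. Take a finite cover by sufficiently small balls and make it disjoint. ∎

### Proof of Theorem 1

The proof has four modules. The first three analyse a single epoch, run without its time limit, along a sequence with $\ell\to\infty$ and $B\Delta^2\to\infty$. The fourth combines the epochs.

Along such a sequence, $q\to\infty$, $N=\ell^{o(1)}$, $q\rho\to0$ and $g\rho^2=\ell^{1/2-o(1)}$. All claims are for sufficiently large $\ell$.

**Favourable Event:** In Stage 1, $|A_{m+1}|\le N\cdot|A_m|/(4N)=|A_m|/4$. The stage therefore uses at most
$$\sum_m2^mg\,4^{-m}K=2gK=o(B)$$
pulls.

Call an empirical law of arm $i$ *accurate* if it is within $\rho$ of $P_i$ in every coordinate. Its signature $W$ then satisfies
$$P_i+\rho\le W\le P_i+4\rho.\tag{3}$$
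We say that $i$ *fits* $W$ when (3) holds.

By Hoeffding's inequality, an estimate in round $m$ is inaccurate with probability at most $\beta_m=2q\exp(-2^{m+1}g\rho^2)$. Put $\beta=\sum_m\beta_m$, so that $N^3\beta\to0$.

Partition the arms into at most $N$ *groups* according to the signature of the true law $P_i$. Let $\xi$ be the event that the following three statements hold.

- **(F1)** For each $W$, at least a fraction $1-N^{-2}$ of the arms filed under $W$ fit it.
- **(F2)** In each group, at least half of the arms fit the signature under which they are filed.
- **(F3)** Every representative fits its signature.

Apply Markov's inequality given $A_m$, and sum over $m$. Except with probability $4N^3\beta$, every round $m$ has at most $|A_m|/(4N^3)$ inaccurate estimates. Each batch filed in that round has at least $|A_m|/(4N)$ arms, so (F1) follows.

Each arm is filed on an inaccurate estimate with probability at most $\beta$. By Markov's inequality in each group, (F2) fails with probability at most $2N\beta$. Given Stage 1 and (F1), statement (F3) fails with probability at most $N\cdot N^{-2}$. Hence $\mathbb P(\xi)\to1$.

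**Labels:** Condition on Stage 1 and on the representatives, and assume $\xi$.

Fix $k\ge2$. By Chebyshev's inequality, the test at level $k$ is run and fails with probability at most $kV/(\sqrt{b_k}\Delta-k^2)^2$. This tends to zero, so $\hat k\to\infty$ in probability. Stage 2 uses at most
$$\sum_{k=\hat k}^Nkb_k\le2B/\hat k+N^2$$
pulls, which is $o(B)$ in probability.

Level $k\ge2$ passes with a wrong sign only if some empirical mean is off by at least $k^2/\sqrt{b_k}$. This has probability at most $V/k^3$. So, for every fixed $k'\ge2$, the probability of a wrong sign at level $\hat k$ is at most
$$\mathbb P(\hat k<k')+\sum_{k\ge k'}V/k^3.$$
As $k'$ is arbitrary, w.h.p. all these signs are right and $\hat k\ge k_0$.

In that case every signature is within $\eta/2+8q\rho$ of one tested at level $\hat k$. Otherwise the farthest-first order would produce $k_0+1$ signatures that are pairwise farther apart than this. By (3), each signature is within $4q\rho$ of the law of its representative. Those $k_0+1$ laws would then be pairwise more than $\eta/2$ apart, contradicting Lemma 4(b).

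The representatives of a signature and of its nearest tested signature thus have laws within $\eta/2+16q\rho<\eta$. They therefore have the same label. Likewise, two arms have the same label if they fit the same signature or lie in the same group. We conclude that w.h.p.:

- **(F4)** Every arm that fits a retained signature $W$ has label $y(W)$.

**Arm Elimination:** Condition on Stages 1 and 2, and assume (F1)–(F4). The reserved streams are independent of this conditioning. Put
$$Z_y^\circ(n,Q)=\sum_{j:\,y_j=y}e^{-n\mathrm{KL}(Q,P_j)}.$$
We claim that, for all $n$, $Q$ and $y$,
$$\tfrac12Z_y^\circ(n,Q)\le Z_y(n,Q)\le2e^{4n/q^2}Z_y^\circ(n,Q).\tag{4}$$

For the right inequality, at least half of the arms $j$ filed under $W$ fit it. Each of them has label $y(W)$ and satisfies $W\le P_j+4\rho\le(1+4q^{-2})P_j$.

For the left inequality, take a group $G$ with label $y$. At least $|G|/2$ of its arms $j'$ are filed under a signature $W$ that they fit. Each such $W$ has label $y$ and satisfies $W\ge P_{j'}+\rho\ge P_j$ for every $j\in G$. These arms contribute at least $\frac{|G|}2\max_{j\in G}e^{-n\mathrm{KL}(Q,P_j)}$ to $Z_y$. Summing over groups proves (4).

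*Errors.* There are at most $(n+1)^q$ empirical laws of $n$ symbols, and $\mathbb P(\hat P_j(n)=Q)\le e^{-n\mathrm{KL}(Q,P_j)}$ [Cover and Thomas, 2006, §11.1]. Let $\mathcal Q_{y,n}$ be the set of empirical laws that satisfy (1) for label $y$. A union bound and (4) give
$$\mathbb P(\text{some arm is misclassified})\le\sum_y\sum_{n\ge1}\sum_{Q\in\mathcal Q_{y,n}}Z_y^\circ(n,Q)\le\sum_y\sum_{n\ge1}\frac{2e^{-g}}{(n+1)^2}\le4e^{-g}.$$

*Pulls.* Let $M_i$ be the number of rewards read from the stream of arm $i$. Suppose $\hat P_i(n)$ is accurate. Since $|\log(P_{i,x}/P_{j,x})|\le2\log q$,
$$\mathrm{KL}(\hat P_i(n),P_j)\ge\sum_x\hat P_{i,x}(n)\log\frac{P_{i,x}}{P_{j,x}}\ge D_{ij}-\omega(q)-2q\rho\log q.$$
Define
$$\zeta=\omega(q)+2q\rho\log q+4q^{-2}+\frac{(q+2)\log(g+1)}g,$$
which tends to zero. Because $D_{ij}\ge d$, eventually $D_{ij}-\zeta\ge D_{ij}/(1+\varepsilon/2)$ for all opposite pairs. For $n\ge g$, (4) then gives
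$$(n+1)^{q+2}Z_{-y_i}(n,\hat P_i(n))\le2\sum_{j\in O_i}\exp\Big(-\frac{nD_{ij}}{1+\varepsilon/2}\Big).$$
By the definition of $n_i^*$, the right side is at most $2e^{-g-1}\le e^{-g}$ whenever
$$n\ge u_i:=g+\Big\lceil(1+\varepsilon/2)\Big(n_i^*+\frac{g+1}d\Big)\Big\rceil.$$

So, for $n\ge u_i$, the event $M_i>n$ forces $\hat P_i(n)$ to be inaccurate. Therefore
$$\mathbb E(M_i-u_i)_+\le\sum_{n\ge g}2qe^{-2n\rho^2}=o(1),$$
and
$$\mathbb E\sum_i\big(M_i-(1+\varepsilon/2)n_i^*\big)_+=O(gK)=o(B).\tag{5}$$

**Combining the Epochs:** Choose $\alpha>0$ with $(1+\varepsilon/2)/(1+\varepsilon)<1-2\alpha$. Call epoch $B$ *late* if $\alpha T<B<2T$. There are boundedly many late epochs, and they cover all time-steps in $(\alpha T,T]$. Each has $\ell\to\infty$ and $B\Delta^2\to\infty$.

Regard the reserved streams as drawn in advance. The uninterrupted run of an epoch then depends only on these streams and on that epoch's fresh randomness. The first three modules therefore apply to every late epoch, and w.h.p. all their uninterrupted runs return $S_\tau$.

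A reserved reward is pulled at most once. The number of Stage 3 pulls of arm $i$ over all late epochs is thus at most the largest of its values $M_i$. By (5) and Markov's inequality, w.h.p. the three stages of all late epochs together need at most
$$(1+\varepsilon/2)T^*+\alpha T<(1-\alpha)T$$
pulls.

If no late epoch had finished by time $T$, none of their pulls would have been discarded. Their stages would then have used at least $(1-\alpha)T$ pulls, a contradiction. So w.h.p. the output at time $T$ comes from a late epoch, and it is correct. ∎

### Proof of Theorem 2

A learner that knows the list can tell when an arm is missing and search for it. We show that too many arms are hidden for this search to succeed. The proof has three modules.

**Short Arms:** Put
$$L=\log s,\quad\bar n=\frac{2L}d,\quad\gamma=\frac\varepsilon{5V},\quad a=\frac{\gamma d}4,\quad\kappa=\frac{ad}6.$$
Since $d\le V$, we have $a<1$ and $\kappa<d$.

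An arm can have $n_i^*>\bar n$ only if it lies on the smaller side of the threshold and $s<\sqrt K$. Such arms contribute at most $\sqrt K\log K/d=o(K)$ to $T^*$. By (2), $\varepsilon T^*\ge2.5\gamma KL$. So eventually
$$T\le\sum_i\min(n_i^*,\bar n)-2\gamma KL.\tag{6}$$

Take the partition of Lemma 4(c), with $R$ classes, and identify each class with the set of arms in it. Two arms of one class have divergence at most $\kappa<d$, so they share a label.

In each nonempty class $c$, let $i_c$ maximize $n_i^*$, and put
$$m_c=\lfloor\min(n_{i_c}^*,\bar n)-\gamma L\rfloor.$$
Call an arm of $c$ *short* if it is pulled at most $m_c$ times. Every other arm $i$ is pulled more than $\min(n_i^*,\bar n)-\gamma L$ times. By (6), there are at least $\gamma KL/\bar n=\gamma dK/2$ short arms. Some class therefore has at least $\alpha K$ short arms, where now $\alpha=\gamma d/(2R)$.

It suffices to prove, for each class $c$ with $m:=m_c\ge0$, that
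$$\mathbb P(\text{the output is correct and $c$ has at least $\alpha K$ short arms})\to0.\tag{7}$$

**Hidden Arms:** Since $n_{i_c}^*\ge m+\gamma L>0$, the sum defining $n_{i_c}^*$ equals one at $n=n_{i_c}^*$. Hence
$$\sum_{j\in O_{i_c}}e^{-mD_{i_cj}}\ge e^{\gamma dL}=s^{4a}.$$
So there is a class $c'$ of opposite arms such that, with $D=\min_{j\in c'}D_{i_cj}$,
$$|c'|\,e^{-mD}\ge s^{4a}/R.\tag{8}$$

Draw all rewards in advance. Let $p_i$ be the density of arm $i$, and let the *prefix* $X_i$ be its first $m$ rewards. Define
$$h=\min\big(f_c^{\otimes m},\ e^{mD}f_{c'}^{\otimes m}\big),$$
with $h=1$ if $m=0$. Using independent coins that the learner never sees, *mark* arms as follows:

- mark $i\in c$ with probability $h(X_i)/p_i^{\otimes m}(X_i)$;
- mark $j\in c'$ with probability $e^{-mD}h(X_j)/p_j^{\otimes m}(X_j)$.

Both ratios are at most one. Given the set of marked arms, their prefixes are independent with the same density $h/\int h$, whichever class they come from.

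We next show that many arms are marked. Fix $i\in c$. By Lemma 4(c), the means of $\log(p_i/f_c)$ and $\log(p_i/f_{c'})$ under $\nu_i$ are at most $\kappa$ and $D+2\kappa$ respectively. Both variables have variance at most $V$. Since $m\le\bar n$, Chebyshev's inequality shows that
$$\log\frac{p_i^{\otimes m}(X_i)}{h(X_i)}\le2\kappa m+\kappa\bar n\le3\kappa\bar n=aL$$
except with probability $2V/(\kappa^2\bar n)=o(1)$. Call $i$ *typical* when this holds. A typical arm is marked with probability at least $s^{-a}$. This has two consequences.

First, $\int h\ge s^{-a}/2$ eventually. By (8), the number of marked arms in $c'$ is binomial with mean at least $s^{3a}/(2R)$, which tends to infinity. So w.h.p. this number is at least
$$v=\frac{s^{3a}}{4R}.$$

Second, by Markov's inequality, w.h.p. at most $\alpha K/2$ arms of $c$ are atypical. Given all rewards and the whole run, the marks are independent. If $c$ has at least $\alpha K/2$ typical short arms, the conditional mean number of marked short arms is at least $\alpha Ks^{-a}/2$, which tends to infinity. Outside an event of vanishing probability, having $\alpha K$ short arms in $c$ therefore implies having at least
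$$t=\lceil\alpha Ks^{-a}/4\rceil$$
marked short arms in $c$.

**Order of Discovery:** Condition on the following information:

- the set $U$ of marked arms;
- the positions and rewards of the unmarked arms;
- the set of positions occupied by $U$, and the prefix at each of these positions;
- for each arm of $U$, its rewards after the $m$-th, without its position;
- the learner's internal randomness.

The marked prefixes are independent and identically distributed. Hence the assignment of $U$ to its positions is still uniformly random.

Run the learner, and reveal the arm at a marked position when that position is pulled for the $(m+1)$-th time. After time $T$, reveal the remaining marked positions. Start with those to which the learner gave the label of $c'$, and finish with the others.

Each position to be revealed is determined by the conditioning and the earlier revelations. The arms of $U$ are therefore revealed in uniformly random order.

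If the output is correct, the marked short arms of $c$ are revealed last. If there are at least $t$ of them, the last $t$ arms in the order include no arm of $c'$. When $U$ contains at least $v$ arms of $c'$, this has probability at most
$$(1-v/K)^t\le\exp\Big(-\frac{\alpha s^{2a}}{16R}\Big)\to0.$$
This proves (7), and summing over the $R$ classes proves the theorem. ∎

### Two Consequences

Theorem 1 locates the threshold but gives no exponential rate. Existing exponential bounds can be kept at an arbitrarily small cost in budget.

**Proposition 5.** *Let rewards lie in $[0,1]$. Run two algorithms, with expected losses $\delta_1$ and $\delta_2$. If their outputs differ, choose an arm on which they differ and pull it afresh $T'$ times. Return the output that agrees with its empirical mean. The expected loss is at most*
$$\min(\delta_1,\delta_2)+\max_i\exp\Big(-\frac{T'\Delta_i^2}{2\sigma_i^2+2\Delta_i/3}\Big).$$

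*Proof.* If either output is correct, an error requires the last empirical mean to fall on the wrong side of $\tau$. Apply Bernstein's inequality. ∎

Give Census the budget $(1-2\varepsilon)T$, and give $\varepsilon T$ each to EVT$_{pf}$ and to the tie-break. The combination satisfies Theorem 1 with $T^*/(1-2\varepsilon)$ in place of $T^*$. Its expected loss is also at most $2KT\exp(-\varepsilon T/(CH_{\rm EVT}))$ on every instance with rewards in $[0,1]$. This second bound needs neither regularity nor separation.

When the gaps are bounded below, $T^*$ is also the exact complexity at moderate confidence. We use the guess-and-verify idea of Karnin [2016]. Call an algorithm *$\delta$-correct* if, on every instance with rewards in $[0,1]$, it stops with a wrong answer with probability at most $\delta$.

**Corollary 6.** *Let rewards lie in $[0,1]$, let $\Delta$ be bounded below, and let $s\to\infty$ with $\log(1/\delta)=o(\log s)$. One $\delta$-correct algorithm, given only $\tau$ and $\delta$, stops by time $(1+\varepsilon)T^*$ w.h.p., for every $\varepsilon>0$. On the shuffled instance, no $\delta$-correct algorithm stops by time $(1-\varepsilon)T^*$ with probability above $\delta+o(1)$.*

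*Proof.* Add a fourth stage to each epoch. Pull each arm afresh until the mean of these $n$ pulls lies on its assigned side of $\tau$, at distance at least
$$\sqrt{\frac{\log(n(n+1)\ell/\delta)}{2n}}.$$
Stop when an epoch completes this stage.

If an epoch's guess is wrong, fix one misclassified arm. By Hoeffding's inequality, it passes with probability at most $\sum_n\delta/(\ell n(n+1))=\delta/\ell$. Summing over $\ell=2,4,\dots$ gives $\delta$-correctness.

A correctly classified arm passes after $O(\log(\ell/\delta))$ pulls in expectation. Late epochs have $\ell=\Theta(\log s)$ by (2), so the new stage costs $o(B)$ in probability. The last module of the proof of Theorem 1 now applies unchanged. The converse follows from Theorem 2. ∎

## 4 Numerical Comparisons

The figures in this section evaluate our formulas on Gaussian instances. They are not simulations.

Call an algorithm *reflection-invariant* if reflecting one arm's rewards about $\tau$ leaves its pulls unchanged and flips only that arm's label. AugUCB, APT and EVT$_{pf}$ have this property. So do the versions of UCBE, UCBEV and CSAR tested by Mukherjee et al. [2017]. Reflecting any set of arms does not change the expected loss of such an algorithm.

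We use the standard inequality
$$\mathbb P_\nu(E)+\mathbb P_{\nu'}(E^c)\ge\tfrac12\exp\Big(-\sum_i\mathbb E_\nu[n_i]\,\mathrm{KL}(\nu_i,\nu_i')\Big),\tag{9}$$
where $n_i$ is the number of pulls of arm $i$ and $E$ is any event determined by the run [Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1].

Put $H=\sum_i\sigma_i^2/\Delta_i^2$. Some arm has $\mathbb E_\nu[n_i]\le T\sigma_i^2/(\Delta_i^2H)$. Reflect that arm, as in Locatelli et al. [2016]. By (9), every reflection-invariant algorithm satisfies
$$\mathbb E[\mathcal L(T)]\ge\tfrac14e^{-2T/H}.\tag{10}$$

**Example 1 (a polynomial gain):** Let half of the arms be $\mathcal N(\tau+\Delta,2)$ and half be $\mathcal N(\tau-\Delta,1)$, with $\Delta=K^{-1/2}$. The two divergences tend to $(1-\log2)/2$ and $(\log2-\frac12)/2$. Hence $T^*/(K\log K)$ tends to a limit of about $8.44$, and $T^*\Delta^2\to\infty$.

Census therefore succeeds with $8.5K\log K$ pulls. Since $H=1.5K^2$, (10) shows that reflection-invariant algorithms need $T/K^2\to\infty$ for vanishing loss.

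**Example 2 (the hardest arm):** Take the same instance with any $\Delta\le1$, and also its mirror image, in which every arm is reflected. Both are separated and have the same $T^*$. By (9), every algorithm has expected loss at least $\frac14e^{-2T\Delta^2}$ on one of them. So no algorithm satisfies Theorem 1 without the condition $T\Delta^2\to\infty$.

**Example 3 (the AugUCB experiments):** Experiments 4 and 5 of Mukherjee et al. [2017] have $\tau=0.5$ and means $0.45$, $0.55$ and $0.4$, in proportions $5:5:90$. We fix the variance of the last group at the midpoint of its range. The variances are then $(0.5,0.6,0.4)$ in Experiment 4 and $(0.3,0.8,0.25)$ in Experiment 5.

Let $K\to\infty$ with these proportions, so that $n_i^*\sim\log K/\min_{j\in O_i}D_{ij}$. Table 2 compares three budgets.

- The first is $2H\log K$. Just above it, a union bound shows that the oracle allocation $n_i\propto\sigma_i^2/\Delta_i^2$ succeeds using empirical means.
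- The second is necessary for every reflection-invariant algorithm on the shuffled instance. It comes from reflecting half of the arms of each type and applying Theorem 2.
- The third is $T^*$.

**Table 2: Limiting budgets in units of $K\log K$, rounded.**

| | Oracle fixed allocation | Lower bound, reflection-invariant | Census (optimal) |
|---|---|---|---|
| Experiment 4 | 116 | 37.4 | 22.2 |
| Experiment 5 | 89 | 30.9 | 4.0 |

Experiment 5 was designed to favour variance-aware methods. In its many-armed limit, each of the algorithms listed at the start of this section needs more than seven times the optimal budget.

## 5 Conclusion

For separated instances of a regular model, the many-armed TBP has a sharp threshold at $T^*$. A single anytime algorithm attains it whenever the budget suffices for the hardest arm, and knowing all the laws in advance does not lower it. Variance estimates help both by measuring noise and by identifying arms, and the second effect can be polynomially larger.

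The results are asymptotic. The parameters of Census grow slowly and were chosen for the proof, so we make no claim about its performance at $K=100$. We have not determined the optimal rate at which the loss decays above $T^*$, nor treated instances in which opposite arms approach each other in law.

## References

- K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.
- R. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 2014.
- J. Chen. Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444, 2022.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.
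- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.
- T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 1985.
- Y. Gu, X. Li and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. *COLT*, 2025.
- W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics*, 1965.
- Z. Karnin. Verification based solution for structured MAB problems. *NIPS*, 2016.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. *AISTATS*, 2020.
- G. Kumar, Y. Pote and J. Scarlett. A distribution testing approach to clustering distributions. arXiv:2512.08376, 2025.
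- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Y. Li, S. Nitinawarat and V. Veeravalli. Universal outlier hypothesis testing. *IEEE Transactions on Information Theory*, 2014.
- A. Locatelli, M. Gutzeit and A. Carpentier. An optimal algorithm for the thresholding bandit problem. *ICML*, 2016.
- M. Malloy and R. Nowak. Sequential testing for sparse recovery. *IEEE Transactions on Information Theory*, 2014.
- S. Mukherjee, N. K. Purushothama, N. Sudarsanam and B. Ravindran. Thresholding bandits with augmented UCB. *IJCAI*, 2017.
- R. Ouhamma, R. Degenne, P. Gaillard and V. Perchet. Online sign identification: minimization of the number of errors in thresholding bandits. *NeurIPS*, 2021.
- E. Posner. Random coding strategies for minimum entropy. *IEEE Transactions on Information Theory*, 1975.
- H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*, 1951.
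- M. Simchowitz, K. Jamieson and B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.
- V. Thuot, A. Carpentier, C. Giraud and N. Verzelen. Active clustering with bandit feedback. arXiv:2406.11485, 2024.
- J. Zhong, Y. Huang and J. Liu. Asynchronous parallel empirical variance guided algorithms for the thresholding bandit problem. arXiv:1704.04567, 2017.
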